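# The Optimal Certified ℓ∞ Radius for Images of Bounded Variation via Multiscale Randomized Discretization

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic transformation placed in front of a pre-trained classifier can certify ℓ∞ robustness, but on arbitrary $n$-pixel images the radius decays like $n^{-1/2}$. We determine the best radius, over all transformations and up to constant factors, for grayscale images of total variation at most $V$ when an $L^p$ distortion $D$ is allowed, where $D$ is small and $D\le V\le D\sqrt n$. The radius is $D^2/V$ for $p\le4$. It stays bounded below as the resolution grows for every finite $p$, and it is $D^{3/2}V^{-1/2}n^{-1/4}$ for $p=\infty$. One linear-time rule attains all these rates: round each Haar coefficient at random, with a step proportional to the inverse cube root of its side length. For $p>2$, every certificate that relies only on additive noise is polynomially worse at high resolution, whatever the noise distribution and the denoiser. The results extend to volumes. For an arbitrary compact convex class of images and $p=\infty$, we show that a local shattering dimension determines the best radius, up to logarithmic factors and a constant rescaling of $D$.

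## 1 Introduction

An image classifier can be fooled by a small change to every pixel. A scalable way to rule this out is to randomize the input and prove that the clean and perturbed images induce similar distributions [1, 2, 3]. Such a certificate holds for every base classifier and every whitebox attack.

Most certificates of this kind come from additive noise, possibly followed by a denoiser [4, 5]. Their ℓ∞ radius is the noise level divided by $\sqrt n$. If the defense must handle every point of $[0,1]^n$, then this loss cannot be avoided [6, 7, 8].

Zhang and Liang [1] proposed to exploit the structure of images. They discretize the noisy pixels and bound the divergence *after* discretization, so that pixels which round unambiguously cost almost nothing. They also down-sample to reduce the number of terms. On ImageNet, discretization improved their KL bound by a factor of about three, but the sum over pixels still made the certificate vacuous except at tiny radii. Two questions remain. What is the best certificate for images with spatial structure? Can discretization gain more than a constant factor over noise?

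In this paper we answer both questions for images of bounded variation, the standard model of pictures made of smooth regions and edges [9]. The table gives the answer for two-dimensional images with values in $[0,1]$, up to constants depending on $p$. It assumes $D\le1/200$ and $D\le V\le D\sqrt n$, and for finite $p$ it shows the high-resolution regime $\sqrt n\ge V/D^p$.

| Distortion $D$ measured in | Best radius of any transformation | Upper bound for additive noise with any denoiser |
|---|---|---|
| $L^p$, $1\le p\le2$ | $D^2/V$ | $D^2/V$ |
| $L^p$, $2<p\le4$ | $D^2/V$ | $D^p/V$ |
| $L^p$, $4<p<\infty$ | $D^{p/2}/V$ | $D^p/V$ |
| $L^\infty$ | $D^{3/2}V^{-1/2}\,n^{-1/4}$ | $D\,n^{-1/2}$ |

Larger values of $p$ require the defense to preserve edges and small objects. The last row requires it to preserve every pixel. There, additive noise gains nothing from the structure of the image, while discretization halves the exponent in the curse of dimensionality.

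The optimal transformation applies randomized discretization to local averages at all scales. Most fine-scale coefficients round to zero with certainty, both before and after an attack. The remaining coefficients are randomized, and the total variation controls their combined cost. The rule has one parameter, and its certificate can be computed for any image in linear time.

We also ask what replaces $n$ for other image models. For every compact convex class and sup-norm distortion, it is the number of pixels that can vary independently within a small part of the class, up to logarithmic factors and a constant change of scale (Theorem 2).

## 2 Background

Fix a dimension $d\ge2$ and a power of two $N\ge2$, and let $n=N^d$. Pictures have $d=2$, and volumes have $d=3$. An *image* is a real function on $[0,1]^d$ that is constant on each of the $n$ pixels. The norms $\|\cdot\|_p$ use Lebesgue measure, so they do not grow with the resolution. The total variation of an image is

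$$V(x)=N^{1-d}\sum_{i\sim j}|x_i-x_j|,$$

where the sum is over pairs of pixels that share a face. Let $\mathcal B(V)$ be the class of images with values in $[0,1]$ and $V(x)\le V$.

We write $\mathrm{TV}$ for the total variation distance between distributions, $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$ for the Hellinger distance, and $\mathrm{BC}(P,Q)=\int\sqrt{PQ}$ for the affinity. Recall that $H^2$ is subadditive over products, and that

$$\mathrm{TV}\le H,\qquad \tfrac12\mathrm{BC}^2\le1-\mathrm{TV}\le\mathrm{BC}.$$

A *stochastic transformation* maps each image $x$ to a random image $\tilde x$ with law $K_x$. On a class $S$:

- it has **distortion** $D$ in $L^p$ if $\mathbb E\|\tilde x-x\|_p\le D$ for every $x\in S$;
- it has **radius** $\epsilon$ if $\mathrm{TV}(K_x,K_{x'})\le1/4$ whenever $x\in S$ and $\|x-x'\|_\infty\le\epsilon$.

The perturbed image $x'$ need not belong to $S$. Let $\epsilon^*_p(S,D)$ be the supremum of the radius over all transformations with distortion $D$.

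This notion of radius captures certificates that hold for every base classifier. As in [1], the margin of a base classifier $f$ at an image $x$ with label $y$ is

$$\mathrm{margin}(x)=\Pr(f(\tilde x)=y)-\max_{z\ne y}\Pr(f(\tilde x)=z).$$

It changes by at most $2\,\mathrm{TV}(K_x,K_{x'})$ between $x$ and $x'$. Thus radius $\epsilon$ certifies every image of $S$ whose margin exceeds $1/2$. Conversely, suppose that $K_x(E)-K_{x'}(E)>1/4$ for some event $E$. The randomized binary classifier that outputs $y$ with probability $\frac12+\frac12(\mathbf 1_E-K_{x'}(E))$ then has margin above $1/4$ at $x$ and margin zero at $x'$.

The letters $c,C$ denote positive constants that depend only on $d$ and $p$ and may change between lines. We write $\asymp$ for equality up to such constants, and $t_+=\max(t,0)$.

## 3 Stochastic transformations

**Additive noise.** An additive defense outputs $g(Lx+Z)$. Here $L$ is any linear map, $Z$ is any noise whose law does not depend on $x$, and $g$ is any, possibly randomized, denoiser. Its certificate is computed from the law of $Lx+Z$ and passed through $g$ by data processing. This covers Gaussian smoothing with any covariance, average pooling and denoised smoothing.

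Let $\epsilon^{\rm add}_p(S,D)$ be the supremum of the radius of $x\mapsto Lx+Z$, over additive defenses whose final output has distortion $D$. Clearly $\epsilon^{\rm add}_p\le\epsilon^*_p$.

**Randomized rounding.** Let $W\in[-\frac14,\frac14]$ have distribution function $\sin^2(\pi(w+\frac14))$, and let $R(t)$ be the integer nearest to $t+W$. Then

$$R(t)=0\ \text{ if }|t|\le\tfrac14,\qquad |R(t)-t|\le\min(3|t|,1),\qquad H\big(R(t),R(t')\big)\le\pi|t-t'|.\tag{1}$$

For the last property, consider the vector of square roots of the probabilities of $R(t)$. It is constant while $t$ is within $\frac14$ of an integer. Elsewhere it travels along a quarter circle at speed $\pi$.

**Multiscale randomized discretization.** Each dyadic cube $Q$ of side $h_Q\ge2/N$ carries $2^d-1$ Haar functions, which have mean zero, equal $\pm1$ on $Q$ and vanish outside it. We add the constant function $1$ and attach it to the unit cube. These $n$ functions are orthogonal, and

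$$x=\sum_\psi c_\psi(x)\,\psi,\qquad c_\psi(x)=\frac1{|Q|}\int x\,\psi,$$

where $Q$ is the cube of $\psi$. Put $s=d-1$. Given a parameter $\lambda>0$, every function $\psi$ on $Q$ receives the step

$$a_\psi=a_Q=\lambda\,h_Q^{-s/3}.$$

The transformation, which we call **HaarDisc**, computes

$$\sum_\psi a_\psi\,R\big(c_\psi(x)/a_\psi\big)\,\psi$$

with independent roundings, and clips the result to $[0,1]$. It runs in time $O(n)$.

## 4 Theoretical analysis

Define

$$\kappa=\frac d2-\frac{d+2}{2p},\qquad \delta_0=\max\Big\{D^p,\ \Big(\frac V{DN}\Big)^{p/(p-1)}\Big\}.$$

For $p=\infty$ this means $\kappa=d/2$ and $\delta_0=V/(DN)$. The quantity $\delta_0$ is used only when $\kappa>0$, so it need not be defined for $p=1$.

**Theorem 1.** *Let $d\ge2$, $1\le p\le\infty$, $0<D\le1/200$ and $D\le V\le DN$. Then*

$$\epsilon^*_p(\mathcal B(V),D)\ \asymp\ D\Big(\frac DV\Big)^{d/2}\delta_0^{(\kappa-1/2)_+}.\tag{2}$$

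*HaarDisc attains this order for a suitable $\lambda$, with $\|\tilde x-x\|_p\le D$ on every run. Additive defenses satisfy*

$$\epsilon^{\rm add}_p(\mathcal B(V),D)\ \le\ C\,D\Big(\frac DV\Big)^{d/2}\delta_0^{\kappa_+}.\tag{3}$$

At the endpoint $V=DN$, formula (2) gives the rate $D/\sqrt n$ of unstructured images. The rate changes form at $\kappa=1/2$, that is, at the exponent

$$q=\frac{d+2}{d-1}.$$

For volumes, discretization already wins under mean squared error. With $d=3$, $p=2$ and large $N$, the two bounds are $D^{5/2}V^{-3/2}$ and $D^3V^{-3/2}$.

This section proves that HaarDisc attains (2). Section 5 proves the two upper bounds on the radius.

### 4.1 Upper bound on the divergence

For any image $x$, let

$$B(x)=\sum_{\psi:\ |c_\psi(x)|>a_\psi/8}a_\psi^{-2}.$$

**Proposition 1.** *For all images $x,x'$ with $\|x-x'\|_\infty\le\epsilon\le\lambda/8$, HaarDisc satisfies*

$$\mathrm{TV}(K_x,K_{x'})\le\pi\epsilon\sqrt{B(x)}.$$

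*Proof.* The attack changes each coefficient by at most $\epsilon\le a_\psi/8$. If $|c_\psi(x)|\le a_\psi/8$, then this coefficient rounds to zero for both images. By (1), every other coefficient contributes at most $\pi^2\epsilon^2/a_\psi^2$ to the squared Hellinger distance. Now use subadditivity, $\mathrm{TV}\le H$ and data processing. ∎

Proposition 1 makes no assumption about $x$. The next proposition shows that bounded variation controls both $B(x)$ and the distortion.

**Proposition 2.** *If $x\in\mathcal B(V)$ and $\lambda\le V$, then $B(x)\le CV/\lambda^3$. Moreover, on every run,*

$$\|\tilde x-x\|_q^q\le C\lambda^{q-1}V,\qquad \|\tilde x-x\|_\infty\le\min\{1,\ C\lambda N^{s/3}\}.$$

Bounding each scale separately would lose a factor $\log N$ in the first two estimates. We avoid this loss by treating all scales together.

#### 4.1.1 Proof of Proposition 2

**Notation.** Let $x_Q$ be the mean of $x$ on $Q$, and let $o_Q(x)=|Q|^{-1}\int_Q|x-x_Q|$. Every nonconstant Haar function on $Q$ satisfies $|c_\psi(x)|\le o_Q(x)$.

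We use two classical facts. The coarea formula states that $V(x)=\int\mathrm{Per}(\{x>t\})\,dt$, where perimeter is measured inside the open unit cube. The relative isoperimetric inequality states that if $E$ and its complement each fill at least a fraction $\rho$ of a cube $Q$, then the perimeter of $E$ inside $Q$ is at least $c\,h_Q^s\rho^{s/d}$.

The following lemma is a form of the weak-type theorem of Cohen, Dahmen, Daubechies and DeVore [10]. We include a short proof, which uses their idea of separating good cubes from bad ones.

**Lemma 1.** *For $\tau>0$, let $\mathcal A(\tau)$ be the set of dyadic cubes with $o_Q(x)>\tau h_Q^{-s/3}$. Then*

$$\sum_{Q\in\mathcal A(\tau)}h_Q^{2s/3}\le\frac{C\,V(x)}\tau.$$

*Proof.* Write $\mathcal A=\mathcal A(\tau)$, which is a finite set. Call $Q\in\mathcal A$ *good* if

$$\sum_{Q'\in\mathcal A,\ Q'\subsetneq Q}h_{Q'}^s\le8h_Q^s,$$

and *bad* otherwise. Each cube has at most one ancestor of each size, so

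$$\sum_{Q\text{ bad}}h_Q^{2s/3}\le\frac18\sum_{Q'\in\mathcal A}h_{Q'}^s\sum_{Q\supsetneq Q'}h_Q^{-s/3}\le\frac18\sum_{j\ge1}2^{-j/3}\sum_{Q'\in\mathcal A}h_{Q'}^{2s/3}\le\frac12\sum_{Q'\in\mathcal A}h_{Q'}^{2s/3}.$$

The good cubes therefore carry at least half of the sum. Since $\tau h_Q^{2s/3}<h_Q^s\,o_Q(x)$ on $\mathcal A$, it suffices to show that

$$\sum_{Q\text{ good}}h_Q^s\,o_Q(x)\le CV(x).\tag{4}$$

Keep the family of good cubes fixed. We have $o_Q(x)\le\int o_Q(\mathbf 1_{\{x>t\}})\,dt$. By the coarea formula, it is enough to prove (4) with $x$ replaced by the indicator of a set $E$ of pixels.

Let $\rho_Q$ be the smaller of the fractions of $Q$ filled by $E$ and by its complement, so that $o_Q(\mathbf 1_E)\le2\rho_Q$. For $j\ge1$, let $\mathcal G_j$ consist of the good cubes with $2^{-j-1}<\rho_Q\le2^{-j}$. The maximal members of $\mathcal G_j$ have disjoint interiors and are good. Goodness and the isoperimetric inequality give

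$$\sum_{Q\in\mathcal G_j}h_Q^s\le9\sum_{Q\text{ maximal in }\mathcal G_j}h_Q^s\le C\,2^{js/d}\,\mathrm{Per}(E).$$

Hence $\mathcal G_j$ contributes at most $C2^{-j/d}\,\mathrm{Per}(E)$ to the left side of (4). Summing over $j$ finishes the proof. ∎

**Proof of the proposition.** Lemma 1 with $\tau=\lambda/8$ gives

$$B(x)\le\lambda^{-2}\Big(1+2^d\sum_{Q\in\mathcal A(\lambda/8)}h_Q^{2s/3}\Big)\le\lambda^{-2}\Big(1+\frac{CV}\lambda\Big)\le\frac{CV}{\lambda^3}.$$

Clipping cannot increase the error at any pixel. Thus (1) gives the pointwise bound

$$|\tilde x-x|\le\lambda+C\sum_Q\min\{o_Q(x),a_Q\}\,\mathbf 1_Q.\tag{5}$$

The steps of the cubes containing a given pixel form a geometric sequence, whose largest term is at most $\lambda N^{s/3}$. Since $x$ and $\tilde x$ take values in $[0,1]$, this proves the sup-norm bound.

For $j\ge0$, define

$$g_j=2^{-j}\sum_{Q\in\mathcal A(2^{-j-1}\lambda)}a_Q\mathbf 1_Q.$$

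If $\min\{o_Q(x),a_Q\}$ lies in $(2^{-j-1}a_Q,\,2^{-j}a_Q]$, then $Q$ appears in $g_j$. So the sum in (5) is at most $\sum_jg_j$.

At each pixel, the sum defining $g_j$ is at most a constant times its largest term. Also, $a_Q^q|Q|=\lambda^qh_Q^{2s/3}$ by the choice of $q$. Lemma 1 now yields

$$\|g_j\|_q^q\le C\,2^{-jq}\lambda^q\sum_{Q\in\mathcal A(2^{-j-1}\lambda)}h_Q^{2s/3}\le C\,2^{-j(q-1)}\lambda^{q-1}V.$$

Since $q>1$, the norms $\|g_j\|_q$ sum to at most $C(\lambda^{q-1}V)^{1/q}$. The term $\lambda$ in (5) obeys the same bound because $\lambda\le V$. ∎

### 4.2 Choosing the step

For $\delta=1$, or for $\delta=\delta_0$ when $\kappa>0$, put

$$a=D\delta^{-1/p},\qquad h=a\delta/V.\tag{6}$$

These parameters describe a texture of contrast $a$ and grain $h$ that covers a fraction $\delta$ of the image. They satisfy $D\le a\le1$ and $h\ge1/N$. If $\delta=\delta_0$, then $a=1$ or $h=1/N$. Substitution shows that

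$$a\,h^{d/2}=D(D/V)^{d/2}\,\delta^\kappa.\tag{7}$$

**Proof that HaarDisc attains (2).** Take $\delta=1$ if $p\le q$, and $\delta=\delta_0$ if $p>q$. Let $\lambda=c_1ah^{s/3}$ for a small constant $c_1\le1$. Since $s(q-1)=3$,

$$\lambda^{q-1}V=c_1^{q-1}a^q\delta.$$

We have $a^q\delta\le D^q\le V^q$, so $\lambda\le V$ and Proposition 2 applies. For small $c_1$ it gives $\|\tilde x-x\|_q^q\le a^q\delta$.

If $p\le q$, it follows that $\|\tilde x-x\|_p\le D$. If $p>q$, then we also have $\|\tilde x-x\|_\infty\le a$, because either $a=1$ or $\lambda N^{s/3}=c_1a$. Interpolation gives $\|\tilde x-x\|_p\le a\delta^{1/p}=D$.

Finally, let $\epsilon=c\sqrt{\lambda^3/V}$ with $c$ small. Then $\epsilon\le\lambda/8$, and Propositions 1 and 2 show that HaarDisc has radius $\epsilon$. By (6), $\epsilon\asymp ah^{d/2}\delta^{-1/2}$. By (7), this is the right side of (2). ∎

### 4.3 Certified accuracy

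By Proposition 1, the most likely prediction is correct under every attack of size $\epsilon\le\lambda/8$ whenever

$$\mathrm{margin}(x)>2\pi\epsilon\sqrt{B(x)}.$$

In particular, suppose that the base classifier is correct throughout the $L^p$ ball of radius $D$ around $x\in\mathcal B(V)$. Its margin is then $1$, and $x$ is certified at the radius of Theorem 1.

Zhang and Liang also asked for a defense that keeps the clean accuracy of the base classifier. This is possible if the classes are separated and one can sample from the data distribution conditionally. The classifier then needs no tolerance to distortion.

**Proposition 3.** *Under the assumptions of Theorem 1, consider any distribution of labeled images in $\mathcal B(V)$ such that images with different labels are more than $2D$ apart in $L^p$. Follow HaarDisc by a draw $\hat x$ from the conditional law of the clean image given $\tilde x$. If a base classifier $f$ has clean error $e$, then $f(\hat x)$ has error exactly $e$, and the certified accuracy at the radius attained in Theorem 1 is at least $1-4e$.*

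*Proof.* Draw a label $\hat y$ together with $\hat x$, using any fixed rule on outputs of probability zero. The pair $(\hat x,\hat y)$ has the data distribution. Both $x$ and $\hat x$ are within $D$ of $\tilde x$, so $\hat y=y$. This proves the first claim.

By Markov's inequality, $\Pr(f(\hat x)=y\mid x)>3/4$ for all but a fraction $4e$ of images, and these images have margin above $1/2$. The extra draw does not reduce the radius, by data processing. ∎

## 5 Optimality

We first show that any transformation which preserves $k$ independent parameters must react to a perturbation of order $k^{-1/2}$ in each. The argument is a version of the fingerprinting method [11, 12].

**Lemma 2.** *Let $x(u)$, $u\in[-1,1]^k$, be a measurable family of images. Suppose that a transformation $K$ and a map $\Lambda$ into $[-1,1]^k$ satisfy*

$$\mathbb E_{\tilde x\sim K_{x(u)}}\sum_{i=1}^k|\Lambda_i(\tilde x)-u_i|\le k/100\quad\text{for all }u.\tag{8}$$

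*(a) We have $\mathrm{TV}(K_{x(\mathbf 1)},K_{x(-\mathbf 1)})>1/4$.*

*(b) Let $k\ge3600$ and $t=60/\sqrt k$. Let $\theta$ be uniform on the torus $(\mathbb R/2\pi\mathbb Z)^k$, and let $\theta'=\theta+t\xi$, where $\xi$ is an independent vector of uniform signs or of standard Gaussians. With cosines taken coordinatewise,*

$$\mathbb E\,\mathrm{TV}\big(K_{x(\cos\theta)},K_{x(\cos\theta')}\big)\ge1/2.$$

*Proof.* For (a), Markov's inequality shows that the sign of $\sum_i\Lambda_i$ identifies either input with probability at least $0.99$.

For (b), draw $\tilde x$ from $K_{x(\cos\theta)}$. Put $w=\Lambda(\tilde x)$ and $T=\langle w,\cos\theta-\cos\theta'\rangle$. By Chebyshev's inequality, $\sum_i\cos^2\theta_i\ge3k/8$ except with probability $8/k$. By Markov's inequality, $\sum_i|w_i-\cos\theta_i|\le k/8$ except with probability $0.08$. When both bounds hold, $\langle w,\cos\theta\rangle\ge k/4$.

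Condition on such a pair $(\theta,w)$. Since $t\le1$,

$$\mathbb E\,T=\big(1-\mathbb E\cos(t\xi_1)\big)\langle w,\cos\theta\rangle\ge\frac{kt^2}{16},\qquad \mathrm{Var}\,T\le kt^2.$$

So $T\le0$ has conditional probability at most $256/3600$. Altogether, $\Pr(T>0)\ge3/4$.

The pair $(\theta,\theta')$ is exchangeable, and exchanging it negates $T$. Hence $\Pr(T>0)\le1/4$ when $\tilde x$ is drawn from $K_{x(\cos\theta')}$ instead. For fixed $(\theta,\theta')$, the event $T>0$ depends only on $\tilde x$, which proves (b). ∎

### 5.1 Textured images

Divide the unit cube into $m=\ell^{-d}$ dyadic cells of side $\ell\ge1/N$. For any $k$ of these cells $Q_1,\dots,Q_k$, consider the images

$$x(u)=A\sum_{i=1}^k\frac{1+u_i}2\,\mathbf 1_{Q_i},\qquad u\in[-1,1]^k.\tag{9}$$

**Proposition 4.** *Suppose that $S$ contains the images (9) for every choice of $k$ cells, and that $A(k\ell^d)^{1/p}\ge200D$. Then*

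$$\epsilon^*_p(S,D)\le\frac{60A}{\sqrt k},\qquad \epsilon^{\rm add}_p(S,D)\le\frac{20A}{\sqrt m}.$$

A general transformation pays for the $k$ cells that contain texture. Additive noise is chosen before the texture is located, and it pays for all $m$ cells.

*Proof.* Let $\Lambda_i(\tilde x)$ be $2\tilde x_{Q_i}/A-1$, clipped to $[-1,1]$. Hölder's inequality gives

$$\frac1k\sum_i|\Lambda_i(\tilde x)-u_i|\le\frac2A(k\ell^d)^{-1/p}\,\|\tilde x-x(u)\|_p.$$

Thus distortion $D$ implies (8), for every choice of cells.

**General transformations.** If $k<3600$, then Lemma 2(a) bounds the radius by $A\le60A/\sqrt k$. Otherwise apply Lemma 2(b) with uniform signs. The two images always differ by at most $At/2=30A/\sqrt k$ in sup norm, which bounds the radius.

**Additive defenses.** Suppose that $Lx+Z$ has radius $\epsilon>20A/\sqrt m$, and let $M=\lceil A/\epsilon\rceil$. Index all $m$ cells. For $v\in\mathbb Z^m$, let $P_v$ be the law of $Lx+Z$ at $x=(A/M)\sum_iv_i\mathbf 1_{Q_i}$.

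By translation invariance, $\mathrm{BC}(P_v,P_{v'})=\varphi(v-v')$ for some function $\varphi$. Affinities are inner products, so $\varphi$ is positive definite. By the Bochner–Herglotz theorem, there is a random vector $\omega\in[-\pi,\pi]^m$ such that

$$\varphi(v)=\mathbb E\cos\langle\omega,v\rangle.$$

Since $A/M\le\epsilon$, we have $\varphi\ge3/4$ on $\{-1,0,1\}^m$. Average over $v$ with independent coordinates that take these three values with probabilities $\frac14,\frac12,\frac14$. Writing $|\omega|$ for the Euclidean norm, we get

$$\frac34\le\mathbb E\prod_i\cos^2(\omega_i/2)\le\mathbb E\,e^{-|\omega|^2/4}.$$

Therefore $\Pr(|\omega|^2>16)\le0.26$.

We claim that $\frac1m\sum_i\varphi(Me_i)\ge0.4$. This is immediate if $M=1$. Otherwise $M\le2A/\epsilon\le\sqrt m/10$, so

$$\frac1m\sum_i\cos(M\omega_i)\ge1-\frac{|\omega|^2}{200}.$$

The left side is also at least $-1$, so its expectation is at least $0.74\cdot0.92-0.26>0.4$.

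Use in (9) the $k$ cells with the largest values of $\varphi(Me_i)$, and let $u$ be uniform on $\{-1,1\}^k$. Flipping $u_i$ gives two laws of $Lx+Z$ with affinity $\varphi(Me_i)$. Whatever the denoiser, the two-point testing bound gives

$$\mathbb E|\Lambda_i-u_i|\ge1-\mathrm{TV}\ge\tfrac12\varphi(Me_i)^2.$$

By Jensen's inequality, the average over the chosen cells is at least $0.08$. This contradicts (8). ∎

### 5.2 Proof of the upper bounds in Theorem 1

Let $\delta,a,h$ be as in (6). By (7), it suffices to prove, for each permitted $\delta$, that

$$\epsilon^*_p\le C\,ah^{d/2}\delta^{-1/2},\qquad \epsilon^{\rm add}_p\le C\,ah^{d/2}.\tag{10}$$

Set $A=\min(1,200a)$. Set $\alpha=(200D/A)^p$ for finite $p$, and $\alpha=\delta$ for $p=\infty$. Then

$$a\le A\le200a,\qquad \delta\le\alpha\le\min(1,C\delta),\qquad A\alpha^{1/p}=200D.$$

Let $\ell$ be the power of two in $[4dA\alpha/V,\ 8dA\alpha/V)$. It satisfies $1/N\le h\le\ell\le Ch$.

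Suppose first that $\ell^d\le\alpha$. Let $k=\lceil\alpha/\ell^d\rceil$, so that $k\le\ell^{-d}$ and $\alpha\le k\ell^d\le2\alpha$. The images (9) take values in $[0,1]$, and their variation is at most

$$2dkA\ell^{d-1}\le4dA\alpha/\ell\le V.$$

Proposition 4 therefore applies and gives (10).

Now suppose that $\ell^d>\alpha$, so that $h^d\ge c\delta$. Since $D\le V$, we have $h\le\delta^{1-1/p}$, and hence $\delta^{d-1-d/p}\ge c$. Either $\delta=1$, or $\kappa>0$. In the second case $p>(d+2)/d\ge d/(d-1)$, so the exponent $d-1-d/p$ is positive. In both cases $\delta\ge c$ and $h\ge c$.

It is thus enough to show that $\epsilon^{\rm add}_p\le\epsilon^*_p\le CD$. This is Proposition 4 for constant images, with $k=\ell=1$ and $A=200D$. ∎

## 6 Arbitrary convex classes

Under sup-norm distortion, independently varying pixels are essentially the only obstruction for any convex image model.

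A set of images *$\gamma$-shatters* $k$ pixels if there are levels $b_1,\dots,b_k$ such that, for every sign vector $\sigma$, some image in the set satisfies $\sigma_i(x_i-b_i)\ge\gamma$ at all $k$ pixels. Let $\dim(S,\gamma)$ be the largest number of pixels that are $\gamma$-shattered by a subset of $S$ of sup-norm diameter at most $128\gamma$. For convex $S$ this number is nonincreasing in $\gamma$, because a subset can be shrunk toward one of its points.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for every nonempty compact convex set $S\subset\mathbb R^n$ with $n\ge2$ and every $D>0$,*

$$\frac{c\,D}{\log^2n\,\sqrt{1+\dim(S,D/500)}}\ \le\ \epsilon^*_\infty(S,D)\ \le\ \frac{C\,D\sqrt{\log n}}{\sqrt{\dim(S,100D)}}.$$

The transformation in the proof runs the median mechanism of Roth and Roughgarden [13] at successively finer scales, with choices made by the exponential mechanism [14]. We do not claim that it is efficient.

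We use the covering theorem of Alon, Ben-David, Cesa-Bianchi and Haussler [15] in the following form. If a subset of $\mathbb R^n$ has sup-norm diameter at most $32a$ and $(a/4)$-shatters at most $k$ pixels, then it is covered by $\exp(C(1+k)\log^2n)$ sup-norm balls of radius $a$.

### 6.1 Proof of Theorem 2

**The transformation.** Let $k=\dim(S,D/500)$ and $a_j=2^jD/125$. There is an integer $r\le C(1+k)\log^2n$ such that, for every $j\ge0$, every subset of $S$ of diameter at most $32a_j$ is covered by fewer than $2^r$ balls of radius $a_j$. Put

$$\beta_j=a_j^{-1}\log\big((2n+1)\,r\,4^j\big).$$

Choose $J\ge0$ with $16a_J\ge\operatorname{diam}S$, and start from a fixed $z\in S$. For $j=J,\dots,0$, let $S_j$ be the part of $S$ within distance $16a_j$ of the current $z$. Let $\mathcal W$ be the set of centers of such a cover of $S_j$. Run the following round at most $r$ times, ending the stage if $\mathcal W$ becomes empty.

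1. Compute the pixelwise median $\mu$ of $\mathcal W$.
2. Give each pair $(i,\sigma)\in[n]\times\{\pm1\}$ the score $\sigma(x_i-\mu_i)$, and give the option "stop" the score $3a_j$. Select an option with probability proportional to $\exp(\beta_j\cdot\text{score})$.
3. If $(i,\sigma)$ is selected, delete every $w\in\mathcal W$ with $\sigma(w_i-\mu_i)\le0$. If "stop" is selected, replace $z$ by a point of $S_j$ nearest to $\mu$ and end the stage.

The output is the final $z$.

**Distortion.** Let $x\in S$. Call a round *good* if the selected score is within $a_j$ of the largest. By a union bound, stage $j$ contains a round that is not good with probability at most $4^{-j}$.

Suppose that $x\in S_j$ and that all rounds of stage $j$ are good. Every selected pair has score at least $2a_j$, so a center within $a_j$ of $x$ is never deleted. Each deletion step removes at least half of $\mathcal W$, so "stop" is selected within $r$ rounds. At that moment $\|x-\mu\|_\infty\le4a_j$. The new $z$ is therefore within $8a_j$ of $x$, which means that $x\in S_{j-1}$ if $j\ge1$.

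If all rounds are good, the final error is at most $8a_0$. If the first exception occurs in stage $j$, the error is at most $16a_j+16(a_j+\dots+a_0)\le48a_j$. Hence the expected error is at most

$$8a_0+48\sum_{j\ge0}4^{-j}a_j=104a_0\le D.$$

**Radius.** Given the earlier selections, an attack of size $\epsilon$ changes each score by at most $\epsilon$. By Hoeffding's lemma, the KL divergence of one selection is at most $\beta_j^2\epsilon^2/2$. The selections determine the output, so the chain rule gives

$$\mathrm{KL}(K_x\|K_{x'})\le\frac{r\epsilon^2}2\sum_{j\ge0}\beta_j^2\le\frac{C(1+k)\log^4n}{D^2}\,\epsilon^2.$$

Pinsker's inequality proves the first inequality of the theorem.

**Converse.** Now let $\gamma=100D$ and $k=\dim(S,\gamma)$. We may assume that $k\ge1$. Take the convex hull of $2^k$ shattering images and project it onto the shattered pixels. The support function of this projection is at least $\langle v,b\rangle+\gamma\sum_i|v_i|$, so the projection contains the cube $b+[-\gamma,\gamma]^k$. We can thus choose images $x^\sigma\in S$, at mutual distance at most $128\gamma$, that equal $b+\gamma\sigma$ on these pixels.

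Let $x(u)=\mathbb E\,x^\sigma\in S$, where the signs $\sigma_i$ are independent with means $u_i$. On the shattered pixels, $x(u)=b+\gamma u$. So every transformation with distortion $D$ satisfies (8), with $\Lambda_i$ equal to $(\tilde x_i-b_i)/\gamma$ clipped to $[-1,1]$. If $k<3600$, then Lemma 2(a) bounds the radius by $128\gamma$, which suffices.

Otherwise apply Lemma 2(b) with Gaussian $\xi$. A sign with mean $\cos\theta_i$ has probabilities $\cos^2(\theta_i/2)$ and $\sin^2(\theta_i/2)$. The law of $\sigma$ is therefore $\frac12$-Lipschitz from the Euclidean distance in $\theta$ to the Hellinger distance. Since $\mathrm{TV}\le H$, each pixel of $x(\cos\theta)$ is $64\gamma$-Lipschitz in $\theta$.

Condition on the midpoint $\theta+t\xi/2$, which is independent of $\xi$. Each pixel of $x(\cos\theta')-x(\cos\theta)$ is then an odd, $64\gamma t$-Lipschitz function of $\xi$. Gaussian concentration and a union bound show that, with probability at least $3/4$,

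$$\|x(\cos\theta')-x(\cos\theta)\|_\infty\le64\gamma t\sqrt{2\log(8n)}.$$

If the radius were this large, the expected total variation distance would be at most $\frac34\cdot\frac14+\frac14<\frac12$, contradicting Lemma 2(b). Since $t=60/\sqrt k$, the second inequality follows. ∎

## 7 Discussion

Computing the certificate after discretization is the idea of Zhang and Liang [1], and Lee et al. [16] made a related observation for binary inputs. HaarDisc is itself noise followed by rounding. The gap between (2) and (3) therefore shows how much is lost by certifying the noise alone.

Cohen et al. [3, Appendix G] observed that average pooling permits more noise at higher resolution. Lyu et al. [17] improve ℓ∞ certificates with learned input-dependent masks. Neither work determines the optimal radius for a class of images. Such adaptive defenses fall outside (3), but they are covered by (2) whenever they preserve the image to distortion $D$. The impossibility theorem of Yang et al. [6] also covers input-dependent transformations, but it places no structure on the inputs.

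Several of our tools come from other fields. Scale-dependent thresholding is studied in restricted nonlinear approximation [18]. Squared-sine weights for stable rounding go back to Raz [19], and suppressing small entries is a standard device in private data release [20]. For Gaussian white noise, del Álamo, Li and Munk [21] found the transition at $p=1+2/d$ in the minimax risk over bounded variation. This is the transition in (3), which we prove for all additive noises. Discretization moves it to $(d+2)/(d-1)$. Theorem 2 is close in spirit to the entropy bounds for private query release of Błasiok et al. [22].

Our results are theoretical, and we have not optimized the constants or run experiments. Photographs with fine texture have variation that grows with the resolution [23]. Theorem 1 then applies with the actual value of $V$, and the radius is no longer independent of $n$. The upper bounds concern transformations that approximately preserve the image, so they do not limit a defense that keeps only what one particular classifier needs. A characterization like Theorem 2 for finite $p$ remains open.
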